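# POINTWISE ERROR BOUNDS FOR LOGSPLINE MODELS WITH ARBITRARY KNOTS AND FINITE ENTROPY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Logspline models are fitted in practice with irregular, data-dependent knots, to densities that may vanish, jump or be unbounded. The uniform error bound of Stone (1988), on which the inference theory of Stone (1990) rests, excludes all of these features. Here we obtain a pointwise bound that allows them. It shows that, for a density of finite entropy, the fit at a point where the density is positive is governed by the behavior of the density near that point. It yields almost everywhere convergence on the set where the density is positive, and optimal local uniform rates for the maximum-likelihood estimate. For quadratic and higher-order splines, we also show that finite entropy cannot be replaced by a weaker integrability condition.

Let $\mathcal I=[0,1]$. Let $S$ be a space of splines of order $q\ge1$ on $\mathcal I$, with arbitrary knots of multiplicity at most $q$ and B-spline basis $B_1,\dots,B_K$. The intervals between distinct adjacent knots are called *knot intervals*. Given a nonnegative integrable function $f$, set $Q_Sf=e^s$, where $s$ maximizes $\int fs-\int e^s$ over $S$. The maximizer is unique when it exists, and it is characterized by

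$$\int B_k\,(Q_Sf-f)=0,\qquad 1\le k\le K.\tag{1}$$

It exists if $f$ has positive integral over every knot interval. When $f$ is a density, $Q_Sf$ is the logspline density that maximizes the expected log-likelihood.

Stone (1988) proved that

$$\|\log f-\log Q_Sf\|_\infty\le M\inf_{t\in S}\|\log f-t\|_\infty\tag{2}$$

when $\log f$ belongs to an equicontinuous family and the global mesh ratio is bounded. The mesh condition came from de Boor (1976). For the linear least squares projection, Shadrin (2001) removed it, and Keryan and Passenbrunner (2020) allowed a continuous positive weight. Passenbrunner and Shadrin (2014) proved that the linear projections of any integrable function converge almost everywhere as the mesh size tends to zero.

Linearizing (1) transfers such results to $Q_S$ only when $\log f$ is uniformly close to a spline on the whole interval. The Kullback–Leibler rates of Barron and Sheu (1991) also assume a bounded log-density. For a general density of *finite entropy*, meaning $\int f\log f<\infty$, the closest result known to us is the $L_1$ convergence of maximum entropy approximations (Borwein and Lewis, 1991).

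Set $\Psi(a,b)=a\log(a/b)-a+b\ge0$. Given $x\in\mathcal I$ and $t\in S$, set

$$U_r=\mathcal I\cap[x-r,x+r],\qquad D(r)=e^{-t(x)}\int_{U_r}\Psi(f,e^t).$$

**THEOREM 1.** *There are positive constants $\epsilon,\kappa,M$, depending only on $q$, with the following property. Let $f$ be a density such that $Q_Sf$ exists, and let $t\in S$, $x\in\mathcal I$ and $0<R\le1$. Let $h$ bound the lengths of the knot intervals meeting $U_R$, and set*

$$\Delta^2=\sup_{0<r\le R}e^{-\kappa r/h}\frac{D(r)}r+e^{-\kappa R/h}\frac{D(1)}R .$$

*Suppose that $|t-t(x)|\le\epsilon$ on $U_R$, that $D(r)\le\epsilon r$ for $r\le R$, and that $\Delta\le\epsilon$. Then*

$$|\log Q_Sf(x)-t(x)|\le M\Delta.\tag{3}$$

The density may have zeros and poles arbitrarily near $x$. Taking $t=0$ and $R=h=1$, and using the Hardy–Littlewood theorem, we obtain a maximal inequality over all knot sequences for which $Q_Sf$ exists:

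$$\Big|\Big\{x:\sup_S|\log Q_Sf(x)|>\lambda\Big\}\Big|\le\frac{C(q)}{\lambda^2}\int f\log f,\qquad0<\lambda\le1 .$$

Call $x$ *regular* if $0<f(x)<\infty$ and $r^{-1}\int_{U_r}\Psi(f,f(x))\to0$ as $r\to0$. If $f$ has finite entropy, Lebesgue's theorem applied to $f$ and $f\log f$ shows that almost every point of $\{f>0\}$ is regular. For $\alpha>0$, call $x$ *$\alpha$-smooth* if $\log f(y)=t(y)+O(|y-x|^\alpha)$ near $x$ for some polynomial $t$ of degree less than $q$.

In the next two theorems, $\mathcal U$ is a relatively open subinterval of $\mathcal I$, and $h_n$ is the greatest length of a knot interval of $S_n$ meeting $\mathcal U$.

**THEOREM 2.** *Let $f$ have finite entropy. Suppose that $Q_{S_n}f$ exists and $h_n\to0$.*

(a) *$Q_{S_n}f(x)\to f(x)$ at every regular $x\in\mathcal U$, hence almost everywhere on $\mathcal U\cap\{f>0\}$.*

(b) *At every $\alpha$-smooth $x\in\mathcal U$, the error is $O(h_n^\alpha)$.*

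(c) *If $f$ is continuous and positive on $\mathcal U$ and $J\subset\mathcal U$ is compact, there is an $a>0$ such that, for large $n$,*

$$\sup_J|\log f-\log Q_{S_n}f|\le C(q)\inf_{t\in S_n}\sup_{\mathcal U}|\log f-t|+e^{-a/h_n}.$$

Let $Y_1,Y_2,\dots$ be independent with density $f$. Let $\hat f_n=e^s$, where $s$ maximizes $n^{-1}\sum_{i\le n}s(Y_i)-\int e^s$ over $S_n$. This is the logspline density estimate.

**THEOREM 3.** *Let $f$ have finite entropy and let $m_n/\log n\to\infty$. With probability one, the following holds for every sequence $S_n$, however it depends on the data, that has $h_n\to0$ and at least $m_n$ observations in each knot interval. The estimate exists for large $n$, and $\hat f_n(x)\to f(x)$ at every regular $x\in\mathcal U$. At every $\alpha$-smooth $x\in\mathcal U$,*

$$\log\hat f_n(x)-\log f(x)=O\Big(h_n^\alpha+\sqrt{m_n^{-1}\log n}\Big).\tag{4}$$

*If $\log f$ is Hölder of order $\alpha\le q$ on $\mathcal U$, then (4) is uniform on compact subsets of $\mathcal U$.*

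For example, put a knot at every $m_n$th order statistic, merging the last two intervals, with $m_n\asymp n(n^{-1}\log n)^{1/(2\alpha+1)}$. In the Hölder case, (4) gives the optimal uniform rate $(n^{-1}\log n)^{\alpha/(2\alpha+1)}$. Outside $\mathcal U$, only finite entropy is required of $f$.

**THEOREM 4.** *Let $q\ge3$.*

(a) *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(u)=o(u\log u)$ as $u\to\infty$. There is a positive density $f$, constant on $[0,\frac12]$, with $\int\Phi(f)<\infty$, and there are spaces $S_n$ with simple interior knots and mesh size tending to zero, such that $Q_{S_n}f\to0$ almost everywhere on $[0,\frac12]$.*

(b) *There is a density $f$, bounded away from zero and infinity, such that $\sup_S\|\log Q_Sf\|_\infty=\infty$.*

Thus for $q\ge3$ the exact Orlicz class for convergence with arbitrary knots is $L\log L$, whereas in the linear theory it is $L_1$. Part (b) shows that (2) fails for bounded log-densities and arbitrary knots. We do not treat convergence on $\{f=0\}$, sharpness for $q=2$, or response models.

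Sections 2 and 3 deal with distances from $x$ larger and smaller than $h$, respectively. Theorems 1 and 2 are proved in Section 4, Theorem 3 in Section 5, and Theorem 4 in Section 6.

## 2. PRELIMINARY INEQUALITIES

The letters $C$ and $c$ denote positive constants depending only on $q$. Let $I_k$ be the support of $B_k$, and let $g=\sum\beta_kB_k$. The de Boor–Fix formula (de Boor, 1978) and Markov's inequality for polynomials bound $|\beta_k|$ by $C$ times the maximum of $|g|$ on a longest knot interval in $I_k$. By Markov's inequality again,

$$|g|\ge c|\beta_k|\ \text{ on a subinterval of }I_k\text{ of length }c|I_k|.\tag{5}$$

Consider the setting of Theorem 1. Since (1) is homogeneous, we may divide $f$, $Q_Sf$ and $e^t$ by $e^{t(x)}$ and assume that $t(x)=0$. Set

$$w=e^t,\qquad p=Q_Sf=we^g,\qquad g=\sum_k\beta_kB_k,$$

$$\psi=\Psi(f,w),\qquad v=\Psi(f,p)+\Psi(p,w),\qquad V(r)=\int_{U_r}v .$$

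We may assume that $\frac12\le w\le2$ on $U_R$. There

$$v\ge c\min(g^2,1),\qquad\text{and}\qquad v\ge c\min(g^2,|g|)\ \text{ wherever }f\ge w/2.\tag{6}$$

Both bounds come from the term $\Psi(p,w)$, except for the second when $g\le-4$. In that case $\Psi(f,p)\ge f(\log(f/p)-1)\ge f|g|/2$.

We have $|a-b|\le C\sqrt{b\Psi(a,b)}+C\Psi(a,b)$. Hence, with a bar denoting the average over any subinterval of $U_R$,

$$\overline{|f-w|}\le C(\bar\psi^{1/2}+\bar\psi),\qquad\overline{|p-w|}\le C(\bar v^{1/2}+\bar v).\tag{7}$$

Direct calculation gives $v=\psi+(p-f)g$. Thus, by (1),

$$V(\rho)=D(\rho)+\sum_k\beta_k\int_{U_\rho}B_k(p-f),\tag{8}$$

where only those $k$ occur for which $x-\rho$ or $x+\rho$ is interior to $I_k$. There are at most $2q$ of them. For $\rho=1$ there are none, so

$$V(R)\le V(1)=D(1).\tag{9}$$

**LEMMA 1.** *There is a $c_1>0$ such that, if $I_k\subset U_R$ and $\int_{I_k}\psi\le c_1|I_k|$, then*

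$$|\beta_k|\int B_k|p-f|\le C\int_{I_k}(v+\psi).$$

PROOF. Let $a$ be the average of $v+\psi$ over $I_k$. By (1) and (7), $\int B_k|p-f|\le2\int B_kf\le C|I_k|$. Combining this with (7) for $a\le1$, we get

$$\int B_k|p-f|\le C|I_k|\min(1,\sqrt a).$$

Now $\psi\ge c$ wherever $f<w/2$. So if $c_1$ is small, $f\ge w/2$ on at least half of the subinterval in (5). By (6), $\min(\beta_k^2,|\beta_k|)\le Ca$, and hence $|\beta_k|\le C\max(\sqrt a,a)$. Multiply the two bounds. ∎

Lemma 1 requires no bound on $g$. We can therefore use the hole-filling device of Widman (1971) even where the fit is very poor.

**LEMMA 2.** *There is a $c_0>0$ such that, if $\epsilon$ is small enough,*

$$V(r/2)\le CD(r)+Ce^{-c_0r/h}V(r),\qquad0<r\le R.$$

PROOF. We may assume that $qh\le r/8$, the inequality being trivial otherwise. Call a point bad if it lies in some $I_k\subset U_r$ with $\int_{I_k}\psi>c_1|I_k|$. The bad points have measure at most $qD(r)/c_1\le r/8$. Hence the radii $\rho\in[5r/8,7r/8]$ for which neither of $x\pm\rho$ is bad have measure at least $r/8$. We can choose at least $r/(32qh)$ such radii, mutually separated by $2qh$.

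For each of them, (8) and Lemma 1 give

$$V(\rho-qh)\le D(r)+C\,[V(\rho+qh)-V(\rho-qh)+D(r)].$$

Thus $V(\rho-qh)\le\theta V(\rho+qh)+D(r)$, where $\theta=C/(C+1)<1$. Since $V$ is nondecreasing, iteration over the chosen radii proves the lemma. ∎

## 3. THE INVERSE GRAM MATRIX

Let $(a_{kl})$ be the inverse of the matrix $(\int B_kB_l)$, and let $H_{kl}$ be the smallest interval containing $I_k\cup I_l$. Using Shadrin's theorem, Passenbrunner and Shadrin (2014) proved that there is a $\gamma<1$, depending only on $q$, such that for all knots

$$|a_{kl}|\le C\gamma^{|k-l|}/|H_{kl}|.\tag{10}$$

(The version with the longest knot interval in $H_{kl}$ in the denominator is equivalent, after a change of $\gamma$.)

We cannot usefully apply (10) to $g$ itself. Where $f$ is small, $g$ may be hugely negative, and $v$ does not control $\int|g|$. We apply it instead to the spline obtained by truncating the coefficients of $g$.

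Fix $r_0\le R$, and suppose that for some $0<\delta\le\epsilon_1\le\frac12$,

$$|w-1|\le\epsilon_1\ \text{on }U_{r_0},\qquad D(r)\le\delta^2r\ \ (r\le r_0),\qquad V(r_0)\le\delta^2r_0.\tag{11}$$

In this section $B_k$, $\beta_k$ and $a_{kl}$ refer to the restriction of $S$ to $U_{r_0}$, with $q$-fold knots at its ends. A B-spline whose support contains neither of $x\pm r_0$ is one of the original B-splines and satisfies (1). In particular, (8) remains valid for $\rho<r_0$. Set

$$u=|f-w|+\epsilon_1|p-w|+v,$$

and let $u^*(y)$ be the supremum of the averages of $u$ over subintervals of $U_{r_0}$ containing $y$.

**LEMMA 3.** *If $y\in I_k\cap U_{r_0/2}$, then $\min(1,|\beta_k|)\le C(\delta+u^*(y))$.*

PROOF. Let $b_j$ be the point of $[-1,1]$ nearest to $\beta_j$, and set $\tilde g=\sum b_jB_j$. Let $\Omega$ be the union of the $I_j$ with $|\beta_j|>1$. Off $\Omega$ we have $\tilde g=g\in[-1,1]$, so $|\tilde g-(e^g-1)|\le Cv$ by (6). On $\Omega$ this difference is at most $C(1+v)$. Since $e^g-1=(p-w)/w$,

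$$|\tilde g-(p-f)|\le C(u+1_\Omega).$$

Now $b_k=\sum_la_{kl}\int B_l\tilde g$. Therefore, by (10),

$$|b_k|\le C\sum_l\frac{\gamma^{|k-l|}}{|H_{kl}|}\left(\Big|\int B_l(p-f)\Big|+\int_{I_l}u+|I_l\cap\Omega|\right).$$

The first term in parentheses vanishes unless $I_l$ contains one of $x\pm r_0$. In that case $|H_{kl}|\ge r_0/2$, and the term is at most $C\delta r_0$ by (7) and (11). The second term is at most $|H_{kl}|u^*(y)$.

For the third, let $|\beta_j|>1$ and $|I_j\cap I_l|>0$. There are fewer than $2q$ such $j$. By (5) and (6), $|I_j|\le C\int_{I_j}v$. Since $|H_{kj}|\le|H_{kl}|+|I_j|$,

$$\frac{|I_l\cap I_j|}{|H_{kl}|}\le\frac{2|I_j|}{|H_{kj}|}\le Cu^*(y).$$

Summation over $l$ completes the proof. ∎

**LEMMA 4.** *If $\epsilon_1$ is small enough, depending only on $q$, then (11) implies $|g(x)|\le C\delta$.*

PROOF. Let $L\ge2$ be a constant to be chosen, and let $\epsilon_1\le L^{-2}$. We show that

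$$V(r)\le L^2\delta^2r,\qquad0<r\le r_0.\tag{12}$$

This holds for $r\ge r_0/4$. Let $r<r_0/4$, and assume that it holds for all radii in $[2r,r_0]$. For such radii $\rho$, (7) gives

$$\int_{U_\rho}u\le C\rho(\delta+\epsilon_1L\delta+L^2\delta^2)\le C\delta\rho,\qquad\int_{U_\rho}|p-f|\le CL\delta\rho,\tag{13}$$

with $C$ independent of $L$.

By (13), the average of $u$ is at most $C\delta$ over every interval that meets $U_{2r}$ and has length at least $r$. Shorter intervals meeting $U_{2r}$ lie in $U_{3r}$. The weak type $(1,1)$ inequality for $u1_{U_{3r}}$ therefore shows that $u^*\le C\delta$ on $U_{2r}$, outside a set of measure less than $r$.

Choose $\rho\in[r,2r]$ so that neither of $x\pm\rho$ is in this exceptional set. If $\epsilon_1$ is small, the right side in Lemma 3 is less than one at these points. So the coefficients occurring in (8) satisfy $|\beta_k|\le C\delta$, and

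$$V(r)\le D(2r)+C\delta\int_{U_{2r}}|p-f|\le(2+CL)\delta^2r.$$

Choose $L$ with $2+CL\le L^2$. Then (12) follows by induction over dyadic ranges of $r$.

Consequently (13) holds for every $\rho\le r_0$, and $u^*(x)\le C\delta$. Lemma 3 gives $|\beta_k|\le C\delta$ whenever $x\in I_k$, and $g(x)$ is a convex combination of these coefficients. ∎

## 4. LOGSPLINE MODELS

PROOF OF THEOREM 1. Set $\kappa=c_0/4$. If $\Delta=0$, then $f=e^t$ and there is nothing to prove. Let $j\ge0$ be the least integer with $r_0=2^{-j}R\le h$, and set $r_i=2^ir_0$. If $j\ge1$, repeated use of Lemma 2, followed by (9), gives

$$V(r_0)\le\sum_{i=1}^jC^{i+1}e^{-c_0r_i/(2h)}D(r_i)+C^je^{-c_0R/h}D(1).$$

Here $r_i/h\ge2^{i-1}$. By the definition of $\Delta$,

$$V(r_0)\le2r_0\Delta^2\sum_{i\ge1}C^{i+1}2^i\exp(-c_02^{i-3})\le Cr_0\Delta^2.$$

For $j=0$ the same bound follows directly from (9). Also $D(r)\le Cr\Delta^2$ for $r\le r_0$. Thus (11) holds with $\delta=C\Delta$ when $\epsilon$ is small, and Lemma 4 yields (3). ∎

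PROOF OF THEOREM 2. In (a), take $t$ to be the constant $\log f(x)$, so that $D(r)=o(r)$. In (b), take $t$ to be the given polynomial, so that $D(r)=O(r^{1+2\alpha})$. In both cases finite entropy gives $D(1)<\infty$. Fix $R$ so small that $U_R\subset\mathcal U$ and the first two hypotheses of Theorem 1 hold. Then $\Delta=o(1)$ in (a) and $\Delta=O(h_n^\alpha)$ in (b).

For (c), choose a compact interval $J'\subset\mathcal U$ that is a relative neighborhood of $J$. Let $t_n\in S_n$ be a best uniform approximation to $\log f$ on $J'$, with error $\delta_n$. Then $\delta_n\to0$. Set equal to zero the coefficients of those B-splines not supported in $J'$. For large $n$ this does not change $t_n$ on a fixed neighborhood of $J$, and by (5) it makes $\|t_n\|_\infty$ bounded. Hence $D(1)$ is bounded uniformly in $n$ and $x\in J$.

By uniform continuity, a single $R$ serves for all $x\in J$ and all large $n$, with $D(r)\le C\delta_n^2r$ for $r\le R$. Now apply (3). ∎

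## 5. LOGSPLINE DENSITY ESTIMATES

Let $F$ be the distribution of $Y_1$, and let $F_n$ be the empirical distribution. Apply Bernstein's inequality to the intervals between the $i/n$-quantiles of $F$, and then the Borel–Cantelli lemma. With probability one, for large $n$ and all intervals $I$,

$$|F_n(I)-F(I)|\le\sqrt{\lambda F(I)}+\lambda,\qquad\lambda=Cn^{-1}\log n.\tag{14}$$

The rest of the argument is deterministic. Set $\eta_n=m_n^{-1}\log n$. For large $n$, every knot interval $I$ satisfies $\frac12\le F_n(I)/F(I)\le2$ and $\lambda\le C\eta_nF(I)$.

On each knot interval, let $\tilde f$ be the exponential of a polynomial of degree less than $q$ that has the same moments of degree less than $q$ as $F_n$ there. It exists because the interval contains at least $q$ distinct observations. Then $\int s\,dF_n=\int s\tilde f$ for all $s\in S_n$. Hence $\hat f_n$ exists and equals $Q_{S_n}\tilde f$.

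**LEMMA 5.** *Let $n$ be large, let $I$ be a knot interval, and let $t$ be a polynomial of degree less than $q$ with oscillation at most one on $I$. Set $W=\int_Ie^t$ and $D_I=\int_I\Psi(f,e^t)$. Then*

$$\int_I\Psi(\tilde f,e^t)\le C(D_I+\eta_nW).\tag{15}$$

*There is a $c_2>0$ such that, if $D_I\le c_2W$, then also*

$$\sup_I|\log\tilde f-t|^2\le C(D_I/W+\eta_n).\tag{16}$$

PROOF. Set $g=\log\tilde f-t$ and $\mu=F_n(I)$. Note that $\mu\le C(W+D_I)$. The left side of (15) equals

$$\tilde D=\int_Ig\,dF_n-\int_I(e^g-1)e^t.$$

Suppose first that $D_I\le c_2W$. Set $N=\sup_I|g|$ and $a^2=D_I/W+\eta_n$. The variation of $g$ on $I$ is at most $CN$. So (14) and the argument for (7) give $|\int_Ig\,dF_n-\int_Ige^t|\le CaNW$. By Markov's inequality, $\int_I(e^g-1-g)e^t\ge cW\min(N,N^2)$. Thus

$$0\le\tilde D\le W\,[CaN-c\min(N,N^2)].$$

For small $a$ this forces $N\le Ca$, and (15) and (16) follow.

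Suppose next that $D_I>c_2W$. Then $\mu+W\le CD_I$. By Jensen's inequality, for $A\subset I$,

$$F(A)\log^+\frac{F(A)}{\int_Ae^t}\le D_I+F(A)\le CD_I.\tag{17}$$

In particular, $\mu\log^+(\mu/W)\le CD_I$. Set $g_0=g-\log(\mu/W)$, $G=\sup_Ig_0$ and $N=\sup_I|g_0|$. Since $\int_Ie^{g_0+t}=W$, Markov's inequality gives $0\le G\le\log(1+N)+C$. Moreover,

$$\tilde D\le\mu\log(\mu/W)+\mu G+W.$$

It remains to prove that $\mu\log N\le CD_I$ when $N\ge2$.

By Jensen's inequality, $\int_Ig_0\,dF_n=\int_Ig_0\tilde f\ge0$. Hence the set $A=\{y\in I:g_0(y)\ge-2G\}$ has $F_n(A)\ge\mu/2$. It is a union of at most $q$ intervals, so $F(A)\ge c\mu$ by (14). Remez's inequality states that $N\le(4|I|/|A|)^{q-1}\sup_A|g_0|$, and so $|A|\le CN^{-1/q}|I|$. By (17),

$$\mu\log(\mu N^{1/q}/W)\le CD_I.$$

Adding $\mu\log(W/\mu)\le W$ completes the proof. ∎

PROOF OF THEOREM 3. Summing (15) with $t=0$ shows that $\int\tilde f\log\tilde f$ is bounded in $n$. Choose $t$ as in Theorem 2(a) or (b), and let $\tilde D(r)$ denote $D(r)$ computed for $\tilde f$. Then $\tilde D(1)$ is bounded.

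Fix $R$ so that $U_{2R}\subset\mathcal U$, the oscillation of $t$ on $U_{2R}$ is small, and $D(r)/r$ is small for $r\le2R$. Let $h_n\le R$ and $r\le R$. The knot intervals of length at most $r$ that meet $U_r$ lie in $U_{2r}$, and we apply (15) to them. A longer knot interval $I$ that meets $U_r$ lies in $U_{2|I|}$, so (16) applies to it. Together these give

$$\frac{\tilde D(r)}r\le C\Big(\eta_n+\sup_{\rho\le2\max(r,h_n)}\frac{D(\rho)}\rho\Big).$$

Theorem 1 therefore applies to $\tilde f$ for large $n$. It gives $\Delta=o(1)$ at a regular point and $\Delta^2=O(\eta_n+h_n^{2\alpha})$ at an $\alpha$-smooth point. In the Hölder case, all the choices are uniform on compact subsets of $\mathcal U$. ∎

## 6. COUNTEREXAMPLES

Let $q\ge3$. We show that a narrow peak can force the fitted log-density to be very negative at a distant knot, and that this effect then spreads across a region where $f$ is constant. Here $f$ need not have integral one, and $F(J)=\int_Jf$.

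We use multiple knots first and separate them afterwards. This is permissible because $Q_Sf$ is continuous in measure as a function of the knot vector and of a positive $f\in L_1$. Indeed, the B-splines converge boundedly almost everywhere when the knots converge. The concave functions of the coefficients being maximized then converge, and hence so do their unique maximizers.

Set $m=\lfloor q/2\rfloor$. Let $\mathcal V$ be the space of polynomials of degree less than $q$, augmented by $|y|^{q-1}$ when $q$ is even. For even $q$ we need the following fact. Let $v_1,\dots,v_m\ge0$, with at most one of them zero, and let $\pi$ be the Hermite interpolant of degree less than $m$ to $v^{m-1/2}$ at these points. The $m$th derivative of $v^{m-1/2}$ is positive on $(0,\infty)$, so

$$|y|^{q-1}-\pi(y^2)\ \text{ has the sign of }\ \prod_j(y^2-v_j).\tag{18}$$

Call $z_j=j-(m+1)/2$, $1\le j\le m$, the *nodes*. There is a $\sigma\in\mathcal V$ that vanishes at the nodes, is positive elsewhere, and tends to infinity. For odd $q$ take $\prod(y-z_j)^2$, and for even $q$ use (18) with $v_j=z_j^2$. Every member of $\mathcal V$ with double zeros at all the nodes is a multiple of $\sigma$. For even $q$, this is seen by subtracting a multiple of $\sigma$ to remove the knot.

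Fix an interval containing the nodes in its interior such that, after normalization, $\sigma=1$ at one end and $\sigma=8$ at the other. Call these ends the *entrance* and the *exit*. A *cell* is an affine copy of this interval, carrying copies of $\mathcal V$, $\sigma$ and the nodes. Adjacent cells are joined by knots of multiplicity $q-1$, so continuity is the only constraint between them.

Say that $f$ has *profile* $\eta$ on a cell $J$ if a fraction $\eta$ of its mass there is uniform over $J$, and the rest is uniform over the points of $J$ within $\eta|J|$ of a node. Then $\int_Jf\sigma\le C\eta F(J)$. For a spline $s$, set

$$G_J=\max_Js,\qquad u_J=G_J-s,\qquad\xi_J=F(J)^{-1}\int_Jfu_J .$$

**LEMMA 6.** *Let $f$ have profile $\eta$ on $J$. Then*

$$\int_Je^s\ge c\,\eta\,|J|\,e^{G_J}/(1+\xi_J).\tag{19}$$

*If $0<\alpha\le1$ and $\eta\le c\alpha^2$, then*

$$|u_J(\mathrm{exit})-8u_J(\mathrm{entrance})|\le\alpha\,u_J(\mathrm{entrance})+C\xi_J/\alpha.\tag{20}$$

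PROOF. Rescale $J$ to the model interval, and write $u=u_J\ge0$, $N=\max u$ and $u_0=u(\mathrm{entrance})$. Equivalence of norms on $\mathcal V$ gives $N\le C\xi_J/\eta$ and $|u'|+|u''|\le CN$. This implies (19).

At each node, $u\le C(\xi_J+\eta N)$. Nonnegativity and the bound on $u''$ give $|u'|\le C\sqrt{uN}$ there. By the uniqueness property of $\sigma$,

$$\max|u-u_0\sigma|\le C\sum_j\big(u(z_j)+|u'(z_j)|\big)\le C\sqrt{\xi_JN}+C\sqrt\eta\,N.$$

For any prescribed $c'>0$, the right side is at most $c'\alpha N+C\xi_J/\alpha$ if $\eta/\alpha^2$ is small enough. Hence $N\le C(u_0+\xi_J/\alpha)$, and (20) follows. ∎

**LEMMA 7.** *There is a constant $C_\Phi$, depending only on $q$ and $\Phi$, with the following property. For each $T>0$ there are an interval $[0,b]$, with $b\le3$, divided into cells of length at most one, and a function $f$ on it, bounded away from zero and infinity, such that $\int(f+\Phi(f))\le C_\Phi$ and the following holds. If a spline $s$ satisfies, for some $\phi\le1$,*

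$$\int_0^bg\,(e^s-f)=\phi\,g(0)\quad\text{for every spline }g,\tag{21}$$

*then $s(0)\le-T$.*

PROOF. We choose $L$ large depending only on $q$, then $N\ge4T$ large, and then $k$ large. Below, $C$ does not depend on these numbers, and $C_L$ depends only on $q$ and $L$. Set $A=N8^k$ and $\mu=L8^{-k}\le1$, so that $\mu A=LN$. From left to right, the cells are as follows.

| Cell | Length | Mass | Profile | Entrance |
|---|---|---|---|---|
| $J_i$, $1\le i\le k$ | $2^{-i}$ | $L2^{-i}$ | $8^{-i}/L$ | left |
| $J_*$ | $\mu e^{-A}$ | $\mu$ | $1/L$ | right |
| $J_\infty$ | $1$ | $1$ | $1$ | left |

We have $f\le CL^28^i$ on $J_i$, and $\Phi(u)$ is at most a constant times $1+u\log^+u$. So the cells $J_i$ contribute a bounded amount to $\int\Phi(f)$. The cell $J_*$ contributes at most $\mu e^{-A}\Phi(CLe^A)=o(\mu A)$, which tends to zero as $k\to\infty$.

Define a continuous spline $t$ by $t=-7N8^{i-1}\sigma$ on $J_i$, $t=A(1-\sigma)$ on $J_*$, and $t=0$ on $J_\infty$. Then

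$$t(0)=-7N,\qquad\int e^t\le3,\qquad\int ft\ge(L-C)N.$$

Suppose that $s(0)>-N/4$. Take $g=t-s$ in (21) and use $e^s(t-s)\le e^t$. This gives

$$\int fs\ge(L-C)N-G_{J_1}.\tag{22}$$

Taking $g=1$ gives $\int e^s\le3L$. So by (19), with $\eta_J$ the profile of $J$,

$$G_J\le\log\frac{CL}{\eta_J|J|}+\log(1+\xi_J).\tag{23}$$

The first terms on the right of (23), weighted by $F(J)$, sum to at most $LN+C_L$. Also $\int fs=\sum F(J)(G_J-\xi_J)$ and $\log(1+\xi)\le1+\xi/2$. It follows from (22) and (23) that, for large $N$,

$$\sum_JF(J)\xi_J\le CN.$$

In particular,

$$\xi_{J_i}\le C2^iN/L,\qquad\xi_{J_*}\le CA/L.$$

Returning to (23), we find that $G_{J_i}\le Ci+\log N+C_L$ and $G_{J_\infty}\le\log N+C_L$. By (22), therefore, $\mu G_{J_*}\ge(L-C)N$, and so $G_{J_*}\ge A/2$.

Let $v_i$ be the value of $-s$ at the exit of $J_i$, and set $v_0=-s(0)$. At the entrance of $J_*$ we have $s\le G_{J_\infty}$. Apply (20) to $J_*$ with $\alpha=1$ to obtain

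$$v_k\ge6G_{J_*}-7G_{J_\infty}-CA/L\ge A.$$

Apply (20) to $J_i$ with $\alpha=2^{-i}$ to obtain

$$v_i\le(8+2^{-i})v_{i-1}+C4^iN/L.$$

The product $\prod_{j\le i}(8+2^{-j})$ lies between $8^i$ and $2\cdot8^i$. Dividing by it and summing gives $N/2\le v_0+CN/L$. For large $L$ this contradicts $v_0<N/4$. ∎

To use Lemma 7, join further intervals to the left of $0$, with a knot of multiplicity $q-1$ at $0$. Suppose that the interval adjacent to $0$ has mass at most one and also ends in a knot of multiplicity $q-1$. Let $\ell$ be the linear function on that interval equal to one at $0$ and zero at its other end. By (1), $s=\log Q_Sf$ satisfies (21) with $\phi=\int\ell(f-e^s)\le1$.

PROOF OF THEOREM 4(a). Fix $n$, and adjoin $[-n,0]$ with $f=1$ there. Put knots of multiplicity $q-1$ at the integers and, for even $q$, simple knots at the half-integers. Let $T\to\infty$ in Lemma 7. We claim that $Q_Sf\to0$ almost everywhere on $[-n,0]$ along a subsequence.

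The masses $\int e^s$ are bounded, and $N_s=\max_{[-n,0]}|s|\to\infty$. Along a subsequence, $-s/N_s$ converges on $[-n,0]$ to a nonzero spline $\omega$, and $e^s\,dy$ converges weakly to a measure $\nu$. Necessarily $\omega\ge0$, and $\nu$ is carried by the zeros of $\omega$. Rescale an interval between consecutive integers to $[-1,1]$. By (1),

$$\int g\,d\nu=\int_{-1}^1g\qquad\text{for all }g\in\mathcal V\text{ with }g(\pm1)=0.\tag{24}$$

If $\omega(\pm1)=0$, then (24) with $g=\omega$ shows that $\omega$ vanishes on the whole interval. We show next that $\omega$ cannot vanish at just one end. By symmetry, suppose that $\omega(-1)>0=\omega(1)$.

If $q$ is odd, $\omega$ has at most $m-1$ interior zeros $y_j$. Then $g=(1-y^2)\prod(y-y_j)^2$ violates (24).

If $q$ is even, there are two cases.

- Suppose that $\omega$ has finitely many interior zeros, say $j$. Then $\omega'$ has at least $2j$ sign changes, while $\omega^{(q-1)}$ has at most one. Rolle's theorem gives $j\le m-1$.
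- Otherwise $\omega$ vanishes exactly on $[0,1]$. Then (24) with $g=y(1-y^2)$ shows that $\nu$ charges only the point $0$ in $(-1,1)$.

In both cases $(1-y^2)\,d\nu$ has at most $m-1$ atoms and no other mass. By (24), it is the Gaussian quadrature rule with $m-1$ points for the weight $1-y^2$. Its points $y_j$ are therefore symmetric about $0$. Now (18), applied to $y_1^2,\dots,y_{m-1}^2,1$, produces a nonzero member of $\mathcal V$ that has one sign on $[-1,1]$ and vanishes at $\pm1$ and at every $y_j$. This again violates (24).

Thus $\omega$ is positive at every integer of $[-n,0]$ and has only finitely many zeros. The claim follows.

We now assemble the density. Set $a_j=\frac12+2^{-j-1}$ and $f_0=1$. Suppose that $f_{j-1}$ is positive and equals one on $[0,a_{j-1}]$. Choose $n$ large, set $h=a_j/n$, and map $[-n,b]$ affinely onto $[0,a_j+bh]\subset[0,a_{j-1}]$. Let $f_j$ be the transplanted function on that interval and $f_{j-1}$ elsewhere. Put a $q$-fold knot at $a_j+bh$, which decouples the equations (1) on its two sides, and put knots at spacing at most $h$ beyond it.

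By the claim, $T$ can be chosen so that

$$\big|\{y\le\tfrac12:Q_{S_j}f_j(y)\ge2^{-j}\}\big|<2^{-j}.\tag{25}$$

This remains true when the multiple knots are slightly separated. It also remains true under a sufficiently small $L_1$ change of $f_j$.

The $j$th step changes $f$ in $L_1$, and increases $\int\Phi(f)$, by at most $(C_\Phi+3)h$. If the successive values of $h$ decrease fast enough, the limit $f$ is positive and integrable, has $\int\Phi(f)<\infty$, and satisfies (25) for every $j$. The Borel–Cantelli lemma gives the required convergence. Finally, $\int f\ge\frac12$. So if the construction is carried out with $\Phi(2u)$ in place of $\Phi(u)$, the density $f/\int f$ has all the stated properties. ∎

PROOF OF THEOREM 4(b). Fix a small $\eta$, and then a large $T$ in Lemma 7, taking $\Phi=0$. Proceeding leftward from $0$, adjoin cells $J_1',J_2',\dots$. Give $J_i'$ length and mass $16^{-i}$, profile $\eta$, and entrance on the right. The resulting $f$ is bounded away from zero and infinity. Use the knots of the first $n$ of these cells, ending with a $q$-fold knot.

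Suppose that $s=-v\le-T$ at the entrance of $J=J_i'$, where $i\le n$. On $Z=J_i'\cup\dots\cup J_n'$, set $t=-v8^l\sigma$ on $J_{i+l}'$. Extended by zero, $t-s$ belongs to $S$. By (1) and convexity,

$$\int_Z(fs-e^s)\ge\int_Z(ft-e^t)\ge-|J|(C\eta v+2).$$

By (19), each cell $J'$ of $Z$ contributes at most $|J'|\min(G_{J'},\,C_\eta-\xi_{J'}/2)$ to the left side, where $C_\eta$ depends only on $q$ and $\eta$. Hence $-G_J$ and $\xi_J$ are at most $C\eta v+C_\eta$, after $C_\eta$ is increased. By (20) with $\alpha=1$, the value of $-s$ at the exit of $J$ is at least

$$7v+6G_J-C\xi_J\ge2v,$$

provided that $\eta$ is small and $T$ is large.

Since $s(0)\le-T$, induction gives $\|s\|_\infty\ge2^nT$. Rescaling the interval to $\mathcal I$ and normalizing $f$ completes the proof. ∎
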